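# A Complexity Dichotomy for Recursive Inferences in Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower and upper expectations in an imprecise Markov chain can be computed in linear time for functions that obey a scalar affine recursion. We study recursions whose multipliers are rational multiples of the identity or of matrices from a fixed finite set of rational matrices. If each of these matrices is invertible or has rank at most one, there are only two possibilities. Exact inference takes polynomial time if the invertible ones generate a virtually nilpotent group, and is PSPACE-complete under Turing reductions otherwise. Hardness holds for one fixed chain. If the recursion may keep a bounded memory, it holds for every fixed irreducible rational chain that is neither precise nor vacuous on its transition graph, such as a single imprecise coin. For arbitrary finite sets of rational matrices, we show that inference takes polynomial time exactly when their products generate polynomially many directions, assuming that 3-SAT needs exponential-size circuits for all large numbers of variables.

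## 1 Introduction

An imprecise Markov chain replaces a transition matrix by a set of such matrices, and replaces an expectation by the tightest bounds on it that this set allows. Backward recursion computes these bounds for any function of the first $n$ states [4]. In general, however, it solves a local optimisation problem for each of exponentially many histories. The practical value of the model therefore depends on which inferences escape this cost.

T'Joens, Krak, De Bock and De Cooman [19] identified one class that does, building on ideas in [3]. It consists of the functions generated by

$$\tau_k(x_{1:k})=h_k(x_1)\,\tau_{k-1}(x_{2:k})+g_k(x_1),$$

with real-valued $g_k$ and $h_k$. It includes sums, products, and truncated hitting times and probabilities, and their algorithm is linear in $n$.

This class is not closed under addition or multiplication. Combining its members leads to the same recursion with vector-valued $g_k$ and matrix-valued $h_k$. For a precise Markov chain this causes no difficulty, because expectation is linear. For an imprecise one, it raises the question of where efficient inference ends.

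We answer this question for exact inference, in terms of the matrices that the recursion may use. For a fixed finite set of rational matrices that are invertible or of rank at most one, inference takes polynomial time if the invertible ones generate a virtually nilpotent group, and is PSPACE-complete otherwise (Theorem 1). The boundary does not depend on the chain: once a bounded memory is allowed, every irreducible rational chain outside two degenerate families has the same one. Under an exponential circuit lower bound for 3-SAT, we characterise tractability for all finite sets of rational matrices (Theorem 2). We also show that the scalars form the only tractable linear space of rational matrices that contains the identity, unless P = PSPACE (Theorem 3).

Later algorithmic work on imprecise Markov chains has concentrated on particular scalar inferences, such as time averages and hitting probabilities [15,18]. Hardness is known for credal networks [11] and, in Markov decision processes, for cost thresholds [7] and for horizons written in binary [1]. These results concern individual problems in which the model is part of the input, and we know of no earlier classification of inferences by complexity. The closest result in form comes from group theory. Nikolaev and Ushakov [12] showed that subset sum in a polycyclic group is in P if the group is virtually nilpotent, and NP-complete otherwise.

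Our proofs use several known ideas. The algorithm is dynamic programming on an augmented state. Eliminating subtraction by means of offsets is a step in [1], and extracting digits with piecewise linear maps goes back at least to [16]. The ping-pong argument is that of Tits [17]; free subsemigroups of linear semigroups were studied in [13,14]. All proofs are given in the appendix.

## 2 Preliminaries

Let $\mathscr X$ be a finite state space. For each $x\in\mathscr X$, let $\mathscr T_x$ be a non-empty set of probability mass functions on $\mathscr X$. The corresponding *imprecise Markov chain* is the set of all processes $X_1X_2\cdots$ whose next state, after any history that ends in $x$, has its distribution in $\mathscr T_x$. We write $\overline{\mathrm E}(f\mid X_1=x)$ for the supremum of the expectations of $f$ over these processes, started in $x$. Lower expectations are obtained by changing signs.

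The *upper transition operator* is given by

$$[\overline Tu](x)=\sup_{p\in\mathscr T_x}\sum_{y\in\mathscr X}p(y)u(y).$$

We call one evaluation of $[\overline Tu](x)$ a *local optimisation*. By [19, Equation (1), Proposition 1 and Theorem 1], for all $k\ge2$ and $f\colon\mathscr X^k\to\mathbb R$,

$$\overline{\mathrm E}(f(X_{1:k})\mid X_1=x)=[\overline Tu](x),\quad\text{where } u(y)=\overline{\mathrm E}(f(x,X_{1:k-1})\mid X_1=y).\tag{1}$$

A chain is *rational* if each $\mathscr T_x$ is a finite list of rational mass functions. Taking convex hulls would not change $\overline T$. Let $\overline p(x,y)$ and $\underline p(x,y)$ be the largest and smallest values of $p(y)$ for $p\in\mathscr T_x$. The *transition graph* has an edge $(x,y)$ whenever $\overline p(x,y)>0$. The chain is

- *irreducible* if this graph is strongly connected;
- *precise* if $\underline p=\overline p$;
- *vacuous on its graph* if $\overline p$ takes only the values $0$ and $1$.

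We call a chain *non-degenerate* if it is rational and irreducible, and neither precise nor vacuous on its graph. An example is the *imprecise coin*, which has two states and $\mathscr T_x=\{(\frac13,\frac23),(\frac23,\frac13)\}$ for both.

We write $a^+=\max(a,0)$, and $\mathbb I_y$ for the indicator of the state $y$. For a non-zero rational vector $c$, let $\|c\|$ be its $\ell_1$-norm, and let $\operatorname{prim}(c)$ be the positive multiple of $c$ with coprime integer entries. A group is *virtually nilpotent* if it has a nilpotent subgroup of finite index.

## 3 An algorithm for matrix recursions

Fix a set $\mathscr H$ of rational $d\times d$ matrices. An *$\mathscr H$-recursion* has a horizon $n$ and a finite memory set $Q$. For all $k\in\{1,\dots,n\}$, $q\in Q$ and $x\in\mathscr X$, it specifies

- a next memory state $\delta_k(q,x)\in Q$;
- a column vector $g_k(q,x)\in\mathbb Q^d$;
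- a multiplier $h_k(q,x)=\lambda H$, with $\lambda\in\mathbb Q$ and $H\in\mathscr H\cup\{I\}$.

It defines vector-valued functions by $\tau_0^q=0$ and

$$\tau^q_k(x_{1:k})=h_k(q,x_1)\,\tau_{k-1}^{\delta_k(q,x_1)}(x_{2:k})+g_k(q,x_1).$$

The recursion is *memoryless* if $|Q|=1$. The memoryless recursions with $d=1$ are those of [19], with rational data.

For a row vector $c\in\mathbb Q^d$, let

$$\overline\Upsilon_k(q,x,c)=\overline{\mathrm E}\big(c\,\tau_k^q(X_{1:k})\mid X_1=x\big).$$

The problem $\mathrm{INF}(\mathscr H)$ asks for the exact value of $\overline\Upsilon_n(q,x,c)$, given a rational chain, an $\mathscr H$-recursion and $(q,x,c)$. All tables are written out in full, and numbers are in binary.

Equation (1) gives $\overline\Upsilon_0=0$ and

$$\overline\Upsilon_k(q,x,c)=c\,g_k(q,x)+\Big[\overline T\,\overline\Upsilon_{k-1}\big(\delta_k(q,x),\,\cdot\,,c\,h_k(q,x)\big)\Big](x).\tag{2}$$

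Moreover, $\overline\Upsilon_k(q,x,\lambda c)=\lambda\overline\Upsilon_k(q,x,c)$ for $\lambda\ge0$, so only the direction of $c$ needs to be tracked. In dimension one there are two directions, and they correspond to the upper and lower expectations that are propagated in [19].

To count directions in general, let $\gamma_{\mathscr H}(n)$ be the maximum, over $c\in\mathbb Q^d$, of the number of lines spanned by the non-zero vectors

$$cH_1\cdots H_j,\qquad 0\le j\le n,\quad H_1,\dots,H_j\in\mathscr H.$$

**Proposition 1.** *For any $\mathscr H$, the problem $\mathrm{INF}(\mathscr H)$ can be solved in polynomial space, and its output has polynomial length. If $\mathscr H$ is finite, it can be solved with at most $2(n-1)|Q||\mathscr X|\gamma_{\mathscr H}(n)$ local optimisations, in time polynomial in $\gamma_{\mathscr H}(n)$ and the input length.*

The two degenerate families of chains are simpler, whatever the matrices are.

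**Proposition 2.** *For precise rational chains, $\mathrm{INF}(\mathscr H)$ can be solved in polynomial time. For rational chains that are vacuous on their graph, deciding whether its output exceeds a given rational number is in NP.*

## 4 The dichotomy

Proposition 1 is useless when there are exponentially many directions. One might hope to do better by exploiting the convexity of $\overline\Upsilon_k$ in $c$. We first explain why this fails.

Read forwards in time, Equation (2) multiplies $c$ by matrices that depend on the path. If the matrices generate enough directions, the resulting vector records a long string of bits. Read backwards, the same equation is a computation on this vector. It produces only convex functions, but differences of such functions can simulate any Boolean circuit. One circuit can thus recover the bits and evaluate a formula on them, after which the earlier time steps apply quantifiers.

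We call $\mathrm{INF}(\mathscr H)$, or a restriction of it, *PSPACE-complete* if every problem in PSPACE can be solved in polynomial time with an oracle for it. The matching upper bound is Proposition 1. Our reductions make two oracle calls and compare the answers.

The appendix provides an absolute constant $C$ and a rational chain $\mathscr T^*$, both independent of $d$ and $\mathscr H$, for which hardness survives either of the following restrictions.

- **(R1)** The chain is any fixed non-degenerate chain, and $|Q|\le C|\mathscr X|$.
- **(R2)** The chain is $\mathscr T^*$, and the recursion is memoryless.

**Theorem 1.** *Let $\mathscr H$ be a finite set of rational $d\times d$ matrices, each of which is invertible or has rank at most one. Let $\Gamma$ be the group generated by the invertible ones.*

1. *If $\Gamma$ is virtually nilpotent, then $\mathrm{INF}(\mathscr H)$ can be solved in polynomial time.*
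2. *Otherwise, $\mathrm{INF}(\mathscr H)$ is PSPACE-complete, even under (R1) or (R2).*

For $d=2$, this covers every finite set of rational matrices. In every dimension, it is decidable which case applies [5]. By Proposition 2, the two degenerate families cannot be admitted in (R1) unless NP = PSPACE.

To treat matrices of arbitrary rank, we use a circuit version of the exponential time hypothesis [9].

> **(H)** There is an $\eta>0$ such that, for all sufficiently large $m$, no Boolean circuit of size $2^{\eta m}$ decides satisfiability of 3-CNF formulas in $m$ variables.

**Theorem 2.** *Assume (H), and let $\mathscr H$ be any finite set of rational $d\times d$ matrices. Then $\mathrm{INF}(\mathscr H)$ can be solved in polynomial time if and only if $\gamma_{\mathscr H}$ is bounded by a polynomial. The same holds under (R1) or (R2).*

So, under (H), the algorithm of Proposition 1 runs in polynomial time for every finite $\mathscr H$ for which any algorithm does.

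Finally, the multipliers in [19] range over a whole linear space. This space cannot be enlarged.

**Theorem 3.** *Let $\mathscr H$ be a linear space of rational $d\times d$ matrices that contains $I$. If $\mathscr H=\mathbb QI$, then $\mathrm{INF}(\mathscr H)$ can be solved in polynomial time. Otherwise it is PSPACE-complete, even under (R1) or (R2).*

## 5 Special cases

**Scalar recursions.** For $d=1$ we have $\gamma_{\mathscr H}=1$. Without memory, Proposition 1 gives the count of $2(n-1)|\mathscr X|$ local optimisations found in [19].

**Sums of two scalar recursions.** Let $\mathscr H$ be the space of diagonal $2\times2$ matrices. For a memoryless recursion, $c\tau_n$ is then a sum of two functions from the class of [19]. The upper expectation of each summand takes linear time. By Theorem 3, that of their sum is PSPACE-complete, for the fixed chain $\mathscr T^*$.

**Commuting multipliers.** If the members of a finite set $\mathscr H$ commute, then $\gamma_{\mathscr H}(n)\le(n+1)^{|\mathscr H|}$. Hence a sum of a fixed number of scalar recursions is tractable when their multipliers come from a fixed finite set of rationals. This covers combinations of truncated hitting times, hitting probabilities and sums with different fixed discount factors.

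**Iterated sums.** Take $c=(1,0,0)$,

$$h_k(x)=\begin{pmatrix}1&a(x)&0\\0&1&b(x)\\0&0&1\end{pmatrix}\quad\text{and}\quad g_k(x)=\begin{pmatrix}0\\0\\w(x)\end{pmatrix}.$$

Then $c\tau_n=\sum_{i<j<l}a(X_i)b(X_j)w(X_l)$. These matrices need not commute, but they generate a nilpotent group. Inference therefore takes polynomial time when $a$ and $b$ have values in a fixed finite set of rationals.

**Doubling and counting.** Each of the matrices $\left(\begin{smallmatrix}2&0\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ is tractable on its own. Together they generate the Baumslag–Solitar group $BS(1,2)$, which is not virtually nilpotent. With bounded memory, inference for this pair is PSPACE-complete even for the imprecise coin.

## 6 Discussion

For the sets of matrices in Theorem 1, the efficiency found in [19] extends as far as virtual nilpotency, and no further unless P = PSPACE. Bounding the number of states or the amount of imprecision does not move this boundary, as long as the chain stays non-degenerate and a bounded memory is available.

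Our lower bounds concern exact values of finitary inferences. The two upper expectations that a reduction compares may be exponentially close relative to their size, so we do not rule out approximation to a coarser accuracy. We have not shown that a single comparison with a rational threshold is PSPACE-hard under many-one reductions. For sets that contain singular matrices of rank at least two, the general classification rests on (H), and we have not proved that all of their intractable cases are PSPACE-complete.

## Appendix A

### A.1 Upper bounds

**Proof of Proposition 1.** Let $\Delta$ be a common denominator of the probabilities and of the entries of all $g_k$ and $h_k$. It can be chosen with polynomial bit length. By (2), homogeneity and induction, $\Delta^{2k}\overline\Upsilon_k(q,x,v)$ is an integer for every integer vector $v$. Its absolute value is at most $\|v\|$ times an exponential in a polynomial of the input length. So all numbers in a depth-first evaluation of (2) have polynomial length. This evaluation has depth $n$, and therefore uses polynomial space.

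Now let $\mathscr H$ be finite and $c\ne0$. Let $\mathscr D_j$ consist of the vectors $\pm\operatorname{prim}(cH_1\cdots H_i)$, for all non-zero such products with $i\le j$. Then $|\mathscr D_j|\le2\gamma_{\mathscr H}(n)$ for $j\le n$. These vectors have polynomial bit length, and $\mathscr D_{j+1}$ can be listed from $\mathscr D_j$.

For $k=1,\dots,n$, tabulate $\overline\Upsilon_k$ on $Q\times\mathscr X\times\mathscr D_{n-k}$. The case $k=1$ needs no optimisation. If $k\ge2$ and $v\in\mathscr D_{n-k}$, then $vh_k(q,x)$ is zero or a positive multiple of a member of $\mathscr D_{n-k+1}$. Each entry thus costs one local optimisation. ∎

**Proof of Proposition 2.** If the chain is precise, with transition matrix $T$, then $\overline\Upsilon_k(q,x,c)=c\,u_k(q,x)$, where $u_0=0$ and

$$u_k(q,x)=g_k(q,x)+h_k(q,x)\sum_yT(x,y)\,u_{k-1}(\delta_k(q,x),y).$$

If the chain is vacuous on its graph, then $[\overline Tu](x)$ is the maximum of $u$ over the successors of $x$. So $\overline\Upsilon_n(q,x,c)$ is the maximum of $c\tau_n^q$ over the walks from $x$, and a walk serves as a certificate. ∎

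### A.2 Computing with an imprecise Markov chain

A *program* has finitely many registers. Each holds a function $\mathbb Q^d\to\mathbb Q$, initially zero. The program is a list of instructions, each of which overwrites one register with one of the functions

$$c\mapsto cg,\qquad \alpha F+\beta G,\qquad F^+,\qquad c\mapsto F(cH).$$

Here $F$ and $G$ are contents of registers, $g\in\mathbb Q^d$, $\alpha,\beta\in\mathbb Q$ and $H\in\mathscr H$. One register is designated as the output.

All these functions are positively homogeneous. Programs can take maxima and minima, since $\max(F,G)=G+(F-G)^+$. By repeating the last instruction, they can also substitute $cs$ for $c$, for any product $s$ of members of $\mathscr H$.

**Lemma 1.** *Fix a non-degenerate chain and a state $o$. From a program with $R$ registers and output $F$, one can construct in polynomial time an $\mathscr H$-recursion and memory states $q_+,q_-$ such that*

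$$F(c)=\overline\Upsilon_n(q_+,o,c)-\overline\Upsilon_n(q_-,o,c)\quad\text{for all }c\in\mathbb Q^d.$$

*The memory set has size $(2R+C_0)(|\mathscr X|+1)$, for an absolute constant $C_0$.*

*Proof.* For an edge $(z,y)$, define

$$\Phi_{zy}(a,b)=\big[\overline T\big(a\mathbb I_y+b(1-\mathbb I_y)\big)\big](z).$$

With $\underline p=\underline p(z,y)$ and $\overline p=\overline p(z,y)$, we have

$$\Phi_{zy}(a,b)=\max_{\underline p\le r\le\overline p}\big(ra+(1-r)b\big)=b+\underline p(a-b)+(\overline p-\underline p)(a-b)^+.\tag{3}$$

*Blocks.* For every state $z$, choose a walk $\pi_z$ from $o$ to $z$. For every edge $(z,y)$, choose a closed walk $\omega_{zy}$ from $o$ that begins with $\pi_z$ followed by $y$. By repeating these closed walks, we may assume that they all have the same number $L$ of edges, with $L>|\pi_z|+1$ for all $z$.

We build the recursion in blocks of $L$ steps. The block above level $k$ has positions $0,\dots,L-1$, which use the tables with indices $k+L,\dots,k+1$. The memory set is $J\times(\mathscr X\cup\{*\})$, where $J$ is a set of *cells*. When $k$ is a multiple of $L$, we say that cell $i$ holds the function $V_i(c)=\overline\Upsilon_k((i,*),o,c)$. We maintain the invariant

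$$V_i\ge0\quad\text{and}\quad\overline\Upsilon_k((i,*),x,\cdot)=0\text{ for }x\ne o,$$

which holds for $k=0$.

To *follow* an edge $(x,x')$ at some position, we put $g=0$, take $h=I/\overline p(x,x')$ in state $x$, and take $h=0$ in all other states. Since $[\overline T(a\mathbb I_{x'})](x)=\overline p(x,x')a$ for $a\ge0$, Equation (2) then turns a value $a\mathbb I_{x'}$ into $a\mathbb I_x$. So non-negative values pass unchanged along any walk that we follow.

One block can give each cell, independently of the others, any of the following new contents. Here $\alpha,\beta\ge0$.

(a) *The function $c\mapsto\alpha V_j(cH)$, with $H\in\mathscr H\cup\{I\}$.* Follow any one of the closed walks. At the last position, include an extra factor $\alpha H$ in the multiplier and change the memory to $(j,*)$. In particular, a cell can keep its content.

(b) *The function $\Phi_{zy}(\alpha V_j,\beta V_l)$.* Follow $\pi_z$. At position $|\pi_z|$, use multiplier $I$ in state $z$ and $0$ elsewhere. At the next position, if the state is a successor $y'$ of $z$, store $y'$ in the memory and follow the rest of $\omega_{zy'}$. End as in (a), with $\alpha V_j$ if $y'=y$ and with $\beta V_l$ otherwise.

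(c) *The function $c\mapsto(cg)^+$.* As the chain is not precise, some edge $(z,y)$ has $\underline p<\overline p$. Put $g'=g/(\overline p-\underline p)$ and follow $\pi_z$. At position $|\pi_z|$, use multiplier $I$ and vector $-\underline pg'$ in state $z$, and zeros elsewhere. At the next position, use multiplier $0$ and vector $g'\mathbb I_y$. By (3), the value at $z$ is $\Phi_{zy}(cg',0)-\underline p\,cg'=(cg)^+$.

Each of these operations preserves the invariant.

*Signed arithmetic.* We represent each register as a difference $U-W$ of two cells. A linear form is obtained from (c), as $(cg)^+-(-cg)^+$. Substitution and non-negative scaling are applied to both cells by (a), and negation swaps the cells.

For addition, we use that the chain is not vacuous on its graph. Choose an edge $(z',y')$ with $p=\overline p(z',y')\in(0,1)$, and put

$$a\oplus b=\Phi_{z'y'}\Big(\frac ap,\frac b{1-p}\Big),\qquad\kappa=\frac p{1-p}.$$

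This operation is available by (b). By (3), $a\oplus b\ge a+b$, with equality whenever $a\ge\kappa b$. Given two registers $U-W$ and $U'-W'$, compute

$$Z=\kappa\big(((U\oplus U')\oplus W)\oplus W'\big)\ge\kappa(U+U'+W+W').$$

Then $(Z\oplus U)\oplus U'=Z+U+U'$ and $(Z\oplus W)\oplus W'=Z+W+W'$. The difference of these two cells is the required sum.

Finally, for $G=U-W$ and the edge used in (c), Equation (3) gives

$$G^+=\frac{\Phi_{zy}(U,W)-W-\underline p\,G}{\overline p-\underline p}.$$

The right-hand side is a linear combination of available functions.

Every instruction thus takes a bounded number of blocks and a bounded number of reusable scratch cells. The two cells of the output register give $q_+$ and $q_-$. ∎

The next lemma shows that a bounded number of registers suffices to run any circuit on the direction of $c$.

**Lemma 2.** *There is an absolute constant $R_0$ with the following property. Given $\ell$ in unary and a Boolean circuit $\mathcal C$ on integer vectors of norm at most $2^\ell$, one can construct in polynomial time a program with $R_0$ registers whose output satisfies $F(0)=0$ and*

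$$F(c)=\begin{cases}\phantom{-}\|c\|&\text{if }\mathcal C\text{ accepts }\operatorname{prim}(c),\\-\|c\|&\text{otherwise,}\end{cases}$$

*for all $c\neq0$ with $\|\operatorname{prim}(c)\|\le2^\ell$.*

*Proof.* First compute $\|c\|=\sum_j(c_j^++(-c_j)^+)$. By homogeneity, we need only verify the program when $\|c\|=1$. This register then supplies the constant $1$.

Suppose that a register holds a rational $t\in[0,1)$ whose denominator is at most a known integer $K$. Then $z=2t-1$ satisfies $z\ge0$ or $z\le-1/K$. Hence

$$b=(Kz+1)^+-(Kz)^+$$

is exactly the first binary digit of $t$. The remainder $2t-b$ again lies in $[0,1)$ and has denominator at most $K$. Working on a copy of $t$, we can therefore read its $i$-th digit with $O(i)$ instructions and a bounded number of registers.

The numbers $t_j=(c_j+1)/4$ lie in $[0,1)$ and have denominators at most $K=2^{\ell+2}$. Their first $2\ell+5$ digits approximate them to within less than $1/(2K^2)$. Continued fractions then recover the $t_j$, and hence $\operatorname{prim}(c)$, in polynomial time. So we can construct a polynomial-size NAND circuit that takes these digits as input and returns $\mathcal C(\operatorname{prim}(c))$.

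We evaluate this circuit gate by gate. The wire values $b_1,\dots,b_s$ found so far are stored in a single register as $\sum_ib_i2^{-i}$. They are read by the same digit extraction, with $K=2^s$. A gate with inputs $b$ and $b'$ has value $1-(b+b'-1)^+$. If $b$ is the last wire, the program outputs $2b-1$. ∎

All programs below use at most $R_0$ plus an absolute number of registers. Lemma 1 therefore yields the constant $C$ of (R1).

We now define $\mathscr T^*$. Let $Q$ be the memory set that Lemma 1 gives for the imprecise coin and this number of registers. The states of $\mathscr T^*$ are the triples $(x,q,q')\in\mathscr X\times Q\times Q$. For every $p\in\mathscr T_x$, the row of $(x,q,q')$ contains the mass function that gives $p(y)/|Q|$ to each state $(y,q',q'')$.

Given a recursion for the coin with memory set $Q$, define a memoryless one for $\mathscr T^*$ by

$$(h_k^*,g_k^*)(x,q,q')=\begin{cases}|Q|\,\big(h_k(q,x),g_k(q,x)\big)&\text{if }q'=\delta_k(q,x),\\(0,0)&\text{otherwise.}\end{cases}$$

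By (2) and induction, $\overline\Upsilon^*_k((x,q,q'),c)$ equals $|Q|\,\overline\Upsilon_k(q,x,c)$ if $q'=\delta_k(q,x)$, and is zero otherwise. Indeed, averaging over $q''$ leaves one non-zero term and cancels its factor $|Q|$. Consequently, **under either (R1) or (R2), the output of each program below at a given $c$ can be found with two calls to $\mathrm{INF}(\mathscr H)$.**

### A.3 Recording bits in a direction

A *code* for $\mathscr H$ is a polynomial-time procedure that, given $m$ in unary, produces a row vector $c$ and matrices $s_{i,0},s_{i,1}$ for $1\le i\le m$. Each matrix must be written as a product of members of $\mathscr H$. For every $e\in\{0,1\}^m$, the vector

$$c_e=c\,s_{1,e_1}\cdots s_{m,e_m}$$

must be non-zero, and $e$ must be computable in polynomial time from $m$ and $\operatorname{prim}(c_e)$.

**Lemma 3.** *If $\mathscr H$ has a code, then $\mathrm{INF}(\mathscr H)$ is PSPACE-complete under (R1) or (R2).*

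*Proof.* Deciding the truth of a quantified Boolean formula $\mathsf Q_1e_1\cdots\mathsf Q_me_m\,\varphi(e)$ is PSPACE-complete [6]. Clearing denominators gives a polynomially bounded $\ell$ with $\|\operatorname{prim}(c_e)\|\le2^\ell$ for all $e$.

Apply Lemma 2 to a circuit that decodes $e$ and evaluates $\varphi(e)$. Its output $F_m$ is positive at $c_e$ if $\varphi(e)$ is true, and negative there otherwise. For $i=m,\dots,1$, extend the program by

$$F_{i-1}(v)=\begin{cases}\max\{F_i(vs_{i,0}),F_i(vs_{i,1})\}&\text{if }\mathsf Q_i=\exists,\\\min\{F_i(vs_{i,0}),F_i(vs_{i,1})\}&\text{if }\mathsf Q_i=\forall.\end{cases}$$

This needs only a bounded number of extra registers. The quantified formula is true exactly when $F_0(c)>0$, which two calls to $\mathrm{INF}(\mathscr H)$ decide. ∎

To construct codes, we need a free subsemigroup whose elements can be factorised efficiently. We use the following standard facts about linear algebraic groups in characteristic zero [8]:

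- a Zariski-closed submonoid is a subgroup;
- the identity component is irreducible, open and of finite index;
- the kernel of the adjoint representation of a connected group is its centre;
- a group of unipotent matrices is nilpotent.

We also use Kronecker's theorem: a non-zero element of a number field that has absolute value $1$ at every place is a root of unity [2, Section 1.5].

**Lemma 4.** *Suppose that finitely many invertible rational matrices generate a group $\Gamma$ that is not virtually nilpotent. Then there are products $s_0,s_1$ of these matrices such that $e\in\{0,1\}^m$ can be computed in polynomial time from $m$, in unary, and any non-zero rational multiple of $s_{e_1}\cdots s_{e_m}$.*

*Proof.* Let $S$ be the monoid generated by the matrices, and let $G$ be its Zariski closure in $GL_d(\overline{\mathbb Q})$. Then $G$ is a group that contains $\Gamma$, so its identity component $G^\circ$ is not nilpotent. The set $S^\circ=S\cap G^\circ$ is dense in $G^\circ$. Let $\mathfrak g$ be the Lie algebra of $G^\circ$, on which $\operatorname{Ad}(a)$ acts as conjugation by $a$.

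*Step 1: for some $a\in S^\circ$, some eigenvalue of $\operatorname{Ad}(a)$ is not a root of unity.* For rational $a$, these eigenvalues are eigenvalues of a rational $d^2\times d^2$ matrix, and so have degree at most $d^2$. Only finitely many roots of unity have such a degree. If the claim were false, the characteristic polynomial of $\operatorname{Ad}(a)$ would take finitely many values on $S^\circ$, and hence on $G^\circ$. By connectedness it would be constant, so every element of $\operatorname{Ad}(G^\circ)$ would be unipotent. Then $G^\circ$ would be nilpotent modulo its centre, and hence nilpotent, which is a contradiction.

*Step 2: a dominant subspace that is not invariant.* Let $\mathbb K$ be the number field generated by the eigenvalues of $a$. By Kronecker's theorem, it has an absolute value $|\cdot|$ for which some eigenvalue of $\operatorname{Ad}(a)$ has absolute value different from $1$. Decompose the column space as $\mathbb K^d=\bigoplus_\rho V_\rho$, where $V_\rho$ is the sum of the generalised eigenspaces of $a$ for the eigenvalues of absolute value $\rho$.

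Suppose that $S^\circ$ preserved every $V_\rho$. After extending scalars, so would $G^\circ$, and $\mathfrak g$ would lie in $\bigoplus_\rho\operatorname{End}(V_\rho)$. But all eigenvalues of conjugation by $a$ on that space have absolute value $1$. So some $V_\rho$ is not preserved.

Since $V_\rho=V_{\ge\rho}\cap V_{\le\rho}$, there is a splitting $\mathbb K^d=V_+\oplus V_-$ into non-zero $a$-invariant subspaces with two properties. All eigenvalues of $a$ on $V_+$ exceed those on $V_-$ in absolute value, and $S^\circ$ fails to preserve $V_+$ or $V_-$.

We may assume that it fails to preserve $V_+$. Otherwise, transpose all matrices. The annihilator of $V_-$ then takes the role of $V_+$, and transposing a product only reverses the string $e$.

*Step 3: ping-pong.* Write $\hat s=\bigwedge^js$, where $j=\dim V_+$. The matrix $\hat a$ has a simple eigenvalue $\mu$ that exceeds all others in absolute value. Its eigenvector $w_0$ spans $\bigwedge^jV_+$. Let $\xi$ be the corresponding left eigenvector, with $\xi w_0=1$. Then $\mu^{-r}\hat a^r\to w_0\xi$ as $r\to\infty$.

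Consider two conditions on $b\in G^\circ$: that $\hat bw_0$ is not proportional to $w_0$, and that $\xi\hat bw_0\ne0$. Both define Zariski-open sets. The first set is non-empty by Step 2, and the second contains $I$. As $G^\circ$ is irreducible and $S^\circ$ is dense, some $b\in S^\circ$ satisfies both. Put $w_1=\hat bw_0$.

Choose linear forms $\phi_0,\phi_1$ over $\mathbb K$ with $\phi_i(w_i)=1$ and $\phi_i(w_{1-i})=0$. Choose a ball $O_i$ around $w_i$ so small that, on it, $|\phi_i|>|\phi_{1-i}|$ and $|\xi w|$ is bounded away from zero. Uniformly for $w\in O_0\cup O_1$,

$$\frac{\hat a^rw}{\mu^r\,\xi w}\to w_0\quad\text{and}\quad\frac{\hat b\hat a^rw}{\mu^r\,\xi w}\to w_1.$$

Fix a large $r$, and put $s_0=a^r$ and $s_1=ba^r$. Then $\hat s_i$ maps the cone $\mathbb K^\times(O_0\cup O_1)$ into $\mathbb K^\times O_i$.

Let $M$ be a non-zero rational multiple of $s_{e_1}\cdots s_{e_m}$, with $m\ge1$. By induction, $\hat Mw_0\in\mathbb K^\times O_{e_1}$. Comparing $|\phi_0(\hat Mw_0)|$ with $|\phi_1(\hat Mw_0)|$ therefore reveals $e_1$. The field and its absolute value are fixed, so this takes polynomial time. Replace $M$ by $s_{e_1}^{-1}M$ and repeat. ∎

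### A.4 Proofs of the theorems

**Proof of Theorem 1.** Suppose that $\Gamma$ is virtually nilpotent. By Wolf's theorem [20], the number $\gamma_\Gamma(n)$ of its elements of word length at most $n$ is bounded by a polynomial. If a non-zero vector $cH_1\cdots H_j$ involves a singular factor, then just after the last such factor it spans that factor's one-dimensional row space. Hence

$$\gamma_{\mathscr H}(n)\le(|\mathscr H|+1)\gamma_\Gamma(n),$$

and Proposition 1 applies.

Suppose now that $\Gamma$ is not virtually nilpotent. By Lemma 3, it suffices to construct a code. Take $s_{i,0}=s_0$ and $s_{i,1}=s_1$ from Lemma 4. It remains to choose $c$ so that the direction of $c_e$ reveals the matrix product up to a scalar.

Positive scalar factors do not affect $\operatorname{prim}(c_e)$, so for this purpose we may assume that $s_0$ and $s_1$ have integer entries. Let $K$ be an integer bound on their absolute row sums, and put

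$$D=|\det s_0\det s_1|^m,\qquad B=2DK^m+1,\qquad c=(1,B,\dots,B^{d-1}).$$

These numbers have $O(m)$ bits. Let $M=s_{e_1}\cdots s_{e_m}$, and write $cM=\nu\operatorname{prim}(c_e)$ with $\nu$ a positive integer. Multiplying by the adjugate of $M$ and looking at the first coordinate shows that $\nu$ divides $\det M$, and hence $D$. Therefore

$$D\operatorname{prim}(c_e)=cM',\qquad\text{where }M'=(D/\nu)M.$$

The matrix $M'$ has integer entries of absolute value at most $DK^m<B/2$. So its $j$-th column is the list of balanced base-$B$ digits of the $j$-th coordinate of $D\operatorname{prim}(c_e)$. We can thus compute $M'$ in polynomial time, and then $e$ by Lemma 4. ∎

**Proof of Theorem 2.** Proposition 1 gives one implication. For the other, suppose that $\gamma_{\mathscr H}$ is not polynomially bounded, and that $\mathrm{INF}(\mathscr H)$ has a polynomial-time algorithm under (R1) or (R2).

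Fix a positive integer $K$. Infinitely many $n$ satisfy $\gamma:=\gamma_{\mathscr H}(n)>n^{2K}$. For such an $n$, put $m=\lfloor K\log_2n\rfloor$, so that $\gamma>4^m$. We take $n$ so large that $m\le n$.

There are products $M_1,\dots,M_\gamma$ of at most $n$ members of $\mathscr H$ such that, for some $c$, the vectors $cM_i$ are pairwise linearly independent. For each pair $i\neq j$, some $2\times2$ minor of $cM_i$ and $cM_j$ is then a non-zero quadratic form in $c$. The product of these forms, one for each unordered pair, has degree less than $\gamma^2$. It is therefore non-zero at some $c\in\{0,\dots,\gamma^2\}^d$, and we fix this $c$.

As $\log\gamma=O(n)$, all vectors $\operatorname{prim}(cH_1\cdots H_j)$ with $j\le n$ can be written as bit strings of a common length $O(n)$. At least $\gamma$ of these strings are distinct.

Let $\psi$ be a uniformly random affine map over $\mathbb F_2$ from such strings to $\{0,1\}^m$. Its values at distinct strings are uniform and pairwise independent [10]. By Chebyshev's inequality, a given element of $\{0,1\}^m$ is missed by our strings with probability at most $2^m/\gamma$. Since $4^m/\gamma<1$, some $\psi$ maps them onto $\{0,1\}^m$. We fix this $\psi$.

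Given a 3-CNF formula $\varphi$ in $m$ variables, apply Lemma 2 to a circuit for $\varphi\circ\psi$, and call the output $F_0$. Extend the program by

$$F_{j+1}(v)=\max\Big\{F_j(v),\max_{H\in\mathscr H}F_j(vH)\Big\},\qquad 0\le j<n.$$

This needs only an absolute number of extra registers. The value $F_n(c)$ is the maximum of $F_0$ over all vectors $cH_1\cdots H_j$ with $j\le n$. So $F_n(c)>0$ if and only if $\varphi$ is satisfiable.

With $c$ and $\psi$ hard-wired, the assumed algorithm therefore yields a circuit for satisfiability of size at most $n^{C_1}\le2^{C_1(m+1)/K}$, where $C_1$ does not depend on $K$. For $K>2C_1/\eta$, this size is at most $2^{\eta m}$ for infinitely many $m$, which contradicts (H). ∎

**Proof of Theorem 3.** The multipliers allowed by $\mathbb QI$ are the same as those allowed by $\{I\}$. Since $\gamma_{\{I\}}=1$, Proposition 1 settles the first case.

Otherwise, $\mathscr H$ contains a non-scalar matrix $A$. Choose a rational row vector $c$ such that $c$ and $cA$ are linearly independent. Then choose rational column vectors $v_0,v_1$ with

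$$cv_0=cAv_1=1\quad\text{and}\quad cv_1=cAv_0=0.$$

For a large fixed integer $K$, put

$$\varepsilon=4^{-m}/K,\qquad s_{i,0}=I,\qquad s_{i,1}=I+\varepsilon2^{i-1}A.$$

These matrices belong to $\mathscr H$. With $\bar e=\sum_ie_i2^{i-1}$, expanding the product gives

$$c_e=c+\varepsilon\bar e\,cA+r.$$

Let $\|A\|$ be the induced operator norm, and put $\theta=\varepsilon2^m\|A\|$. For large $K$ we have $\theta\le1$, so

$$\|r\|\le\|c\|(\exp\theta-1-\theta)\le\|c\|\theta^2=O(\varepsilon/K).$$

The implied constants here and below depend only on $A$, $c$, $v_0$ and $v_1$. Since $\varepsilon\bar e\le1$, it follows that

$$\frac{c_ev_1}{\varepsilon\,c_ev_0}=\frac{\bar e+O(1/K)}{1+O(\varepsilon/K)}=\bar e+O(1/K).$$

The left-hand side depends only on the direction of $c_e$. If $K$ is large enough, rounding it to the nearest integer recovers $\bar e$, for every $m$. We have thus constructed a code, and Lemma 3 completes the proof. ∎
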